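# Sharp limits on dependence and posterior contraction for homogeneous Lévy copula survival priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Epifani and Lijoi (2010) built a prior for two survival functions by coupling two completely random measures. We determine how much dependence such a prior can carry at a given posterior contraction rate. The prior is fixed and homogeneous, and the data are two right-censored samples of size $n$ from absolutely continuous lifetime distributions. Dependence is measured by the prior probability $\rho_n$ that the first failures in the two samples coincide. With no regularity assumption on the Lévy measure, contraction at rate $n^{-a}$, $0<a\le1/2$, forces $\limsup\rho_n\le 1/(1+a)$, and the bound is attained. The exact limit at the root-$n$ rate is therefore $2/3$. For the Clayton Lévy copula, no choice of margins gives a rate $o(1/\log n)$, and gamma margins give $1/\log n$. Among priors that extend exchangeably to any number of groups, a rate $\varepsilon$ subject to mild monotonicity conditions is compatible with infinitely many shared jumps if and only if $\sum_k\varepsilon(e^k)^{1/2}=\infty$.

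**Key words and phrases:** Bayesian nonparametrics, Completely random measures, Extendibility, Lévy copulas, Lower bounds, Neutral to the right priors, Posterior contraction.

## 1. Introduction

A neutral to the right (NTR) prior writes a survival function as $S(t)=\exp\{-\mu(0,t]\}$, with $\mu$ a completely random measure (CRM). See Doksum (1974). For two samples, Epifani and Lijoi (2010) take

$$S_i(t)=\exp\{-\mu_i(0,t]\},\qquad i=1,2, \tag{1.1}$$

and join the Lévy measures of $\mu_1$ and $\mu_2$ by a Lévy copula, chiefly that of Clayton. The model is conjugate, and its dependence can be tuned from independence to complete dependence without changing the margins. Their paper closes by asking how the posterior behaves when the data come from two fixed distributions.

For one sample, Kim and Lee (2001) gave sufficient conditions for consistency and showed that NTR priors can be inconsistent. Kim and Lee (2004) proved a Bernstein–von Mises theorem covering beta and gamma processes, and constructed priors with slower polynomial rates. These papers are the closest to ours in method. Riva-Palacio and Leisen (2018) extended (1.1) to any number of groups, and Riva-Palacio, Leisen and Griffin (2022) studied posterior asymptotics in a regression model driven by a vector of CRMs. Measures of dependence for such vectors have also been developed, for instance by Catalano, Lavenant, Lijoi and Prünster (2024). We know of no earlier result that determines the dependence compatible with a given rate.

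We solve this problem for fixed homogeneous priors and absolutely continuous lifetime distributions. Let $\rho_n$ be the prior probability that two samples of size $n$ have the same first failure time. For $n=1$ this is the Marshall–Olkin correlation computed by Epifani and Lijoi. There are three results.

1. Contraction at rate $n^{-a}$, $0<a\le 1/2$, implies $\limsup\rho_n\le1/(1+a)$. An explicit Lévy copula with gamma margins attains the bound. We also find the sharp bound on $\liminf\rho_n$ when the prior extends exchangeably to $d$ groups. It is asymptotic to $1/(ad)$.
2. A Clayton copula rules out every rate $o(1/\log n)$, whatever its parameter and its two margins. Gamma margins attain $1/\log n$, although each of them alone gives $n^{-1/2}$.
3. If the prior extends exchangeably to every number of groups, a rate $(\log n)^{-b}$ with $b>2$ forces $\mu_1$ and $\mu_2$ to share only finitely many jumps on bounded intervals. The exponent $2$ is sharp.

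The mechanism is the same in all three cases. A failure in one group gives both measures a posterior atom. Its size should be about $1/n$ in that group. As there are of order $n$ failures, its size in the other group must be $O(\varepsilon(n)/n)$ if the total error is to be $O(\varepsilon(n))$. Small shared jumps must therefore have very unequal sizes. This can be arranged for a few groups, but becomes harder as their number grows.

Section 2 sets out the model and the measure of dependence. Section 3 relates contraction rates to the Lévy measure. Sections 4, 5 and 6 state the three results, and Section 7 discusses their scope. The proofs are in the Appendix.

## 2. Some preliminaries

For $x\in[0,\infty)^2$ write $|x|=x_1+x_2$, $x^\vee=\max(x_1,x_2)$ and $x^\wedge=\min(x_1,x_2)$. The symbol $\lesssim$ denotes inequality up to a multiplicative constant, and $\asymp$ denotes two such inequalities.

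Let $\nu$ be a measure on $[0,\infty)^2\setminus\{0\}$ with $\int\min(1,|x|)\,\nu(dx)<\infty$ and $\nu(x_i>0)>0$ for $i=1,2$. It need not have a density. Let $\gamma$ be continuously differentiable, with $\gamma(0)=0$, $\gamma'>0$ on $(0,\infty)$ and $\gamma(\infty)=\infty$. The *homogeneous* prior is (1.1) with $(\mu_1,\mu_2)=\sum x\,\delta_t$, the sum running over the points $(t,x)$ of a Poisson process of intensity $\gamma'(t)\,dt\,\nu(dx)$. Given $(\mu_1,\mu_2)$, all lifetimes are independent, and those in group $i$ have survival function $S_i$. Both $\nu$ and $\gamma$ are nonrandom and do not depend on the sample size.

A measure $\Gamma$ on $(0,\infty)^2$ with Lebesgue margins defines the positive Lévy copula $C(u,v)=\Gamma((0,u]\times(0,v])$. Given marginal tail integrals $U_i(s)=\nu(x_i>s)$, the associated $\nu$ is the image of $\Gamma$, with the origin removed, under the map $u\mapsto x$ defined by

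$$x_i>s\iff u_i<U_i(s),\qquad s>0. \tag{2.1}$$

See Cont and Tankov (2004). The Clayton copula is $C_\theta(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, with $0<\theta<\infty$.

To measure dependence, put

$$\Psi(y)=\int(1-e^{-y|x|})\,\nu(dx),\qquad \kappa(y)=\int(1-e^{-yx_1})(1-e^{-yx_2})\,\nu(dx),\qquad \rho_n=\frac{\kappa(n)}{\Psi(n)}.$$

Let $W_i$ be the smallest of $n$ lifetimes in group $i$. Under the prior,

$$\mathbb P(W_1>s,\,W_2>t)=\mathrm E\,e^{-n\mu_1(0,s]-n\mu_2(0,t]}.$$

Thus $(\gamma(W_1),\gamma(W_2))$ has the distribution of Marshall and Olkin (1967), with total shock rate $\Psi(n)$ and common shock rate $\kappa(n)$. Consequently

$$\rho_n=\mathbb P(W_1=W_2)=\mathrm{Corr}\{\gamma(W_1),\gamma(W_2)\}.$$

The case $n=1$, $\gamma(t)=t$ appears after Proposition 6 of Epifani and Lijoi (2010). Independence gives $\rho_n=0$, and $\mu_1=\mu_2$ gives $\rho_n\to1$ when the margins are gamma.

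**Example 1.** (*Gamma margins*). Throughout, this expression refers to $\nu_*(ds)=s^{-1}e^{-s}ds$. Its tail integral satisfies $U(s)=\log(1/s)+O(1)$ on $(0,1]$. Suppose that the images of $\nu$ under $x^\vee$ and $x^\wedge$ are $c_0\nu_*$ and $c_1\nu_*$. Since $\int(1-e^{-ys})\nu_*(ds)=\log(1+y)$,

$$c_0\log(1+y)\le\Psi(y)\le c_0\log(1+2y),\qquad c_1\log\frac{(1+y)^2}{1+2y}\le\kappa(y)\le c_1\log(1+y).$$

Hence $\rho_n\to c_1/c_0$. In particular, gamma margins and a copula with $C(u,u)=\chi u$ give $\rho_n\to\chi/(2-\chi)$. The Clayton copula has $\chi=2^{-1/\theta}$.

**Definition 1.** The prior is *$d$-extendible* if, away from the origin, $\nu$ is the bivariate margin of a permutation invariant Lévy measure on $[0,\infty)^d\setminus\{0\}$. It is *extendible* if this holds for all $d\ge2$.

Many standard constructions are extendible. They include the Clayton copula with equal margins, compound random measures with i.i.d. scores (Griffin and Leisen, 2017), sums of a common CRM and i.i.d. group-specific ones (Lijoi, Nipoti and Prünster, 2014), and hierarchical completely random vectors (Catalano and Del Sole, 2025).

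## 3. Posterior analysis

The data $\boldsymbol D$ consist of $n$ observed times $T^{(i)}_k$ in each group, with their censoring indicators. We call the true distribution *regular* if:

- all lifetimes and censoring times are independent, and the pairs (lifetime, censoring time) are identically distributed within each group;
- the lifetimes have absolutely continuous laws, with survival functions $S_{i,0}=e^{-\Lambda_i}$;
- $\mathbb P(T_1^{(i)}>1)>0$ for $i=1,2$.

We estimate on $[0,1]$, which only fixes the unit of time.

A *rate* is a positive nonincreasing function $\varepsilon$ on $(0,\infty)$ that tends to zero and for which $y^{1/2}\varepsilon(y)$ is nondecreasing. Examples are $y^{-a}$ with $0<a\le1/2$, and $(\log y)^{-b}$ with $b>0$, the latter modified for small $y$. We write $\varepsilon_k=\varepsilon(e^k)$.

**Definition 2.** The posterior *contracts at rate $\varepsilon$* if, for every regular true distribution and every $M_n\to\infty$,

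$$\mathbb P\Big[\max_i\sup_{t\le1}|S_i(t)-S_{i,0}(t)|>M_n\varepsilon(n)\,\Big|\,\boldsymbol D\Big]\to0\quad\text{in probability.}$$

Equivalently, $\sup_{t\le1}|\mu_i(0,t]-\Lambda_i(t)|=O_P(\varepsilon(n))$ under the joint law of the data and one posterior draw. Our lower bounds use this property at only three true distributions, all with exponential lifetimes and exponential censoring.

Let $R_i(t)=\#\{k:T_k^{(i)}>t\}$ and $R=(R_1,R_2)$. For $z\in[0,\infty)^2$ define the probability measure

$$P^j_z(dx)\propto(1-e^{-x_j})\,e^{-z\cdot x}\,\nu(dx).$$

The next statement is the untied case of Proposition 7 of Epifani and Lijoi (2010). We include a short proof because we do not assume a Lévy density.

**Proposition 1.** *Under a regular true distribution, the posterior is almost surely the law of $\mu^*+\sum J_T\delta_T$, summed over the exact observations $T$, with all terms independent. Here $\mu^*$ is a vector of CRMs with intensity $e^{-R(t)\cdot x}\gamma'(t)\,dt\,\nu(dx)$, and $J_T\sim P^j_{R(T)}$ if $T$ belongs to group $j$.*

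All the lower bounds rest on the following proposition, which derives regularity of $\nu$ from contraction itself. Set

$$\ell_j(y)=y\int(1-e^{-x_j})e^{-y|x|}\,\nu(dx),\qquad \ell=\ell_1+\ell_2 .$$

**Proposition 2.** *Suppose that the posterior contracts at rate $\varepsilon$. Then $y\Psi'(y)\sim\ell(y)$ as $y\to\infty$. Moreover, for $\{i,j\}=\{1,2\}$ and all large $y$,*

$$\sup_{0\le t\le1}\big|\log\ell_j(y)-\log\ell_j(ye^{-t})\big|\lesssim\varepsilon(y), \tag{3.1}$$

$$y^2\int x_i(1-e^{-x_j})e^{-y|x|}\,\nu(dx)\lesssim\varepsilon(y)\ell_j(y). \tag{3.2}$$

*There is also a constant $K\ge e$ such that the sets $H_j(y)=\{1/(Ky)<x_j\le K/y,\ x_i\le K/y\}$ satisfy, for all large $y$ and uniformly in $s>0$,*

$$\nu(H_j(y))\gtrsim\ell_j(y),\qquad \nu\big(H_j(y)\cap\{x_i>s/y\}\big)\lesssim\varepsilon(y)\ell_j(y)/s. \tag{3.3}$$

If $\sum_k\varepsilon_k<\infty$, then (3.1) shows that each $\log\ell_j(y)$ converges. In that case there is $c\in(0,\infty)$ with

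$$\ell(y)\to c,\qquad\Psi(y)\sim c\log y. \tag{3.4}$$

All the matching constructions are verified with one sufficient condition. Let $\hat\Lambda_i$ be the Nelson–Aalen estimator from group $i$.

**Proposition 3.** *Let $\nu$ be symmetric, with no mass on the diagonal, and let its image under $x^\vee$ be a multiple of $\nu_*$. Let $\eta>0$ be nonincreasing and tend to zero, with $y\eta(y)$ nondecreasing. Assume that, for large $y$,*

$$\int x^\wedge e^{-yx^\vee}\,\nu(dx)\lesssim\eta(y)/y. \tag{3.5}$$

*Then, under every regular true distribution,*

$$\sup_{t\le1}\big|\mathrm E[\mu_i(0,t]\mid\boldsymbol D]-\hat\Lambda_i(t)\big|=O_P(\eta(n)),\qquad \sup_{t\le1}|\mu_i(0,t]-\Lambda_i(t)|=O_P\big(\eta(n)+n^{-1/2}\big).$$

## 4. Dependence at polynomial rates

For $a>0$ and $d\ge2$ put $q=1/(1+a)$ and

$$r_d(a)=\frac{\sum_{k=0}^{d-1}k\,q^k}{\sum_{k=0}^{d-1}(d-1-k)\,q^k}.$$

Thus $r_2(a)=1/(1+a)$, and $r_d(a)\sim1/(ad)$ as $d\to\infty$.

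**Theorem 1.** (i) *If the posterior of a homogeneous prior contracts at rate $n^{-a}$, with $0<a\le1/2$, then*

$$\limsup_{n\to\infty}\rho_n\le\frac1{1+a}.$$

*If the prior is also $d$-extendible, then $\liminf\rho_n\le r_d(a)$.*

(ii) *For every $0<a\le1$ and $d\ge2$, there is an absolutely continuous Lévy copula which, with gamma margins, gives a $d$-extendible prior with $\rho_n\to r_d(a)$. Its posterior contracts at rate $n^{-\min(a,1/2)}$, and the posterior mean of $\mu_i(0,t]$ is within $O_P(n^{-a})$ of $\hat\Lambda_i(t)$, uniformly on $[0,1]$.*

At the root-$n$ rate, the largest possible limits of $\rho_n$ for $d=2,3,4$ are $2/3$, $7/12$ and $22/43$. In the notation of Example 1, the first bound reads $\chi\le4/5$. Taking $a$ slightly above $1/2$ in (ii) gives limits arbitrarily close to $2/3$, with a posterior mean that is asymptotically equivalent to the Nelson–Aalen estimator.

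The extremal prior is simple to describe. Up to bounded factors, each small jump of the $d$-dimensional vector is a random permutation of

$$\big(s,\ s^{1+a},\ s^{(1+a)^2},\ \dots,\ s^{(1+a)^{d-1}}\big).$$

Every jump is shared by all the groups.

## 5. The Clayton copula

One might hope to reach a good rate within the Clayton family by taking $\theta$ small, or by choosing margins that compensate for the copula. Neither works.

**Theorem 2.** *Let $0<\theta<\infty$.*

(i) *Let $\nu$ be obtained from $C_\theta$ and any two nonzero marginal Lévy measures. If the posterior contracts at rate $\varepsilon$, then*

$$\liminf_{k\to\infty}\frac{\varepsilon_1+\dots+\varepsilon_k}{\log k}>0 .$$

*In particular, $\varepsilon(n)$ is not $o(1/\log n)$.*

(ii) *With gamma margins the posterior contracts at rate $1/\log n$, and $\rho_n\to(2^{1+1/\theta}-1)^{-1}$.*

By Proposition 3, independent gamma CRMs give the root-$n$ rate. The loss in (ii) is thus due entirely to the copula. It occurs even when the limit of $\rho_n$ is far below the value $2/3$ allowed by Theorem 1.

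**Remark 1.** Proposition 2 shows that contraction at any rate implies $\Psi(y)=y^{o(1)}$. With fixed stable margins there is therefore no rate at all, whatever the copula. This parallels the univariate inconsistency found by Kim and Lee (2001).

## 6. Priors for arbitrarily many groups

Since $r_d(a)\to0$, extendible priors call for a finer analysis. Say that a prior has *infinitely many shared jumps* if $\nu(x^\wedge>0)=\infty$. Otherwise $(\mu_1,\mu_2)$ is a pair of independent CRMs plus an independent compound Poisson vector.

**Theorem 3.** *Suppose that the posterior of an extendible homogeneous prior contracts at rate $\varepsilon$.*

(i) *If $\varepsilon(n)=o(1/\log n)$, then $\rho_n\to0$.*

(ii) *If $\varepsilon(n)=(\log n)^{-b}$ with $1<b<2$, then $\rho_n\lesssim(\log n)^{1-b}$.*

(iii) *If $\sum_k\sqrt{\varepsilon_k}<\infty$, then $\nu(x^\wedge>0)<\infty$.*

*All three statements are sharp among extendible homogeneous priors. There is one with rate $1/\log n$ and $\lim\rho_n>0$. For each $1<b<2$, there is one with rate $(\log n)^{-b}$ and $\rho_n\asymp(\log n)^{1-b}$. For each rate with $\sum_k\sqrt{\varepsilon_k}=\infty$, there is one with that rate and infinitely many shared jumps.*

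In particular, whenever one of the constructions listed after Definition 1 has infinitely many shared jumps, its posterior in model (1.1) cannot contract at rate $(\log n)^{-b}$ for any $b>2$.

## 7. Concluding remarks

A Lévy copula lets one specify dependence separately from the margins, but it can also decide the rate of the posterior. For two groups, substantial dependence is compatible with the root-$n$ rate, provided that small shared jumps have very different sizes. For a prior meant to serve any number of exchangeable groups, a polynomial rate leaves room only for compound Poisson dependence.

The bounds concern $\rho_n$ for large $n$, and we claim no restriction on $\rho_1$. The proofs use homogeneity and a fixed prior. They do not cover hyperpriors on $\nu$ or $\gamma$, such as the one in the data example of Epifani and Lijoi (2010), nor kernel mixtures of CRMs.

## Appendix

### A1. Proof of Proposition 1

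We use Poisson calculus, as James (2006) does for one sample. Condition on the censoring times, which almost surely are not atoms of $\mu=(\mu_1,\mu_2)$. Given $\mu$, a unit in group $j$ fails at the atom $(t,x)$ with probability $e^{-\mu_j(0,t)}(1-e^{-x_j})$.

Fix the set of uncensored units, with groups $j_1,\dots,j_m$. The conditional probability that they fail at distinct atoms $(t_r,x^{(r)})$, each before its censoring time, and that the other units are censored is

$$\exp\Big\{-\int R(t)\cdot\mu(dt)\Big\}\prod_{r=1}^m\big(1-e^{-x^{(r)}_{j_r}}\big).$$

Sum over distinct atoms and apply the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4). For measurable $F\ge0$, the expectation of $F(\mu)$ on the event that the exact times fall in $dt_1\cdots dt_m$ is then

$$\int\mathrm E\Big[F\Big(\mu+\sum_rx^{(r)}\delta_{t_r}\Big)e^{-\int R\cdot d\mu}\Big]\prod_r\big(1-e^{-x^{(r)}_{j_r}}\big)e^{-R(t_r)\cdot x^{(r)}}\nu(dx^{(r)})\,\gamma'(t_r)\,dt_r ,$$

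where the integral is over the $x^{(r)}$. Tilting the Poisson process by $e^{-\int R\cdot d\mu}$ multiplies its intensity by $e^{-R(t)\cdot x}$, so normalization gives the stated law. Taking $F=1$ shows that untied data have a positive marginal density. The posterior is therefore determined almost surely under every regular true distribution. □

### A2. Proof of Proposition 2

Fix $j$. Let $e_j$ be the $j$th unit vector and $\mathbf 1=(1,1)$.

*Step 1: two coupled data sets.* Let all the $T^{(i)}_k$ be independent standard exponentials, and give each an independent uniform mark. In the first data set, an observation is exact if its mark is at most $1/4$. In the second, the threshold is raised to $3/4$ in group $j$ only. A threshold $h$ corresponds to exponential lifetimes of rate $h$ and independent exponential censoring of rate $1-h$. Both data sets thus come from regular true distributions.

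The two data sets have the same $R$. By Proposition 1, a posterior draw for the second can be obtained from one for the first by adding jumps with cumulative sum

$$Z_n(t)=\sum_{k:\,T_k\le t}B_kJ_k,\qquad T_k=T_k^{(j)}.$$

Given all the observed times, the $B_k$ are Bernoulli$(1/2)$, $J_k\sim P^j_{R(T_k)}$, and these variables are independent. Contraction for both data sets yields

$$\sup_{t\le1}\|Z_n(t)-te_j/2\|=O_P(\varepsilon(n)). \tag{A.1}$$

*Step 2: moments.* Let $G_n$ be the event that $R(1)\in[n/3,n/2]^2$. Its probability tends to one. On $G_n$ we have $R(t)\in[n/3,n]^2$ for $t\le1$, and at least $n/2$ of the $T_k$ lie in $(0,1]$.

For all large $n$ there is $z_n\in[n/3,n]^2$ with

$$P^j_{z_n}(|x|\le8/n)\ge1/2 .$$

Otherwise, along a subsequence and on $G_n$, the number of $k$ with $T_k\le1$ and $B_k|J_k|>8/n$ would conditionally dominate a binomial$(\lceil n/2\rceil,1/4)$ variable. Then $|Z_n(1)|\ge4/5$ with probability tending to one, contrary to (A.1).

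Now let $y$ be large, $n=\lfloor y/8\rfloor$ and $z\in[y/4,y]^2$. The law $P^j_z$ is obtained from $P^j_{z_n}$ by tilting with $e^{-(z-z_n)\cdot x}$, and $z-z_n\in[y/8,y]^2$. The normalizing constant is at least $e^{-8y/n}/2\ge e^{-65}/2$. Hence $\int e^{y|x|/8}P^j_z(dx)\le2e^{65}$, and

$$\int|x|^pP_z^j(dx)\lesssim y^{-p},\qquad z\in[y/4,y]^2,\quad p=1,2. \tag{A.2}$$

*Step 3: the mean jump.* Put $m(z)=\int x\,P^j_z(dx)$. Its partial derivatives are, up to sign, covariances under $P_z^j$. By (A.2) they are $O(n^{-2})$ on $[n/4,n]^2$.

Take any sequence $t_n\in[0,1]$. Then

$$\begin{aligned}
2Z_n(t_n)&=\sum_{T_k\le t_n}m(R(T_k))+O_P(n^{-1/2})\\
&=\sum_{T_k\le t_n}m(ne^{-T_k}\mathbf 1)+O_P(n^{-1/2})\\
&=\int_{ne^{-t_n}}^n m(v\mathbf 1)\,dv+O_P(n^{-1/2}).
\end{aligned}$$

The first line holds because the conditional variance on $G_n$ is $O(1/n)$. The second uses the derivative bound and $\sup_t|R_i(t)-ne^{-t}|=O_P(\sqrt n)$. The third replaces a sum of $n$ i.i.d. terms of size $O(1/n)$ by its mean.

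Compare this with (A.1), recalling that $\varepsilon(n)\gtrsim n^{-1/2}$. The integral is deterministic and $t_n$ is arbitrary. Therefore

$$\sup_{t\le1}\Big\|\int_{ye^{-t}}^y m(v\mathbf 1)\,dv-te_j\Big\|\lesssim\varepsilon(y) \tag{A.3}$$

for large integers $y$. Since $|m(v\mathbf 1)|\lesssim1/v$, the same holds for large real $y$.

*Step 4: conclusions.* We have $(\log\ell_j)'(v)=1/v-|m(v\mathbf 1)|$, so (A.3) gives (3.1).

For either coordinate $h$, the function

$$v\mapsto m_h(v\mathbf 1)\,\ell_j(v)/v=\int x_h(1-e^{-x_j})e^{-v|x|}\nu(dx)$$

is nonincreasing. Together with (3.1) and (A.3), this gives

$$y\,m_i(y\mathbf 1)\lesssim\int_{y/e}^ym_i(v\mathbf 1)\,dv\lesssim\varepsilon(y),\qquad y\,m_j(y\mathbf 1)\gtrsim\int_y^{ey}m_j(v\mathbf 1)\,dv\gtrsim1 .$$

The first inequality is (3.2). The second says that the mean of $yx_j$ under $P^j_{y\mathbf 1}$ is bounded below.

By (A.2), the sets $\{yx_j\le1/K\}$ and $\{y|x|>K\}$ contribute $O(1/K)$ to that mean. Their union contains the complement of $H_j(y)$, and $yx_j\le K$ on $H_j(y)$. So $P^j_{y\mathbf 1}(H_j(y))\gtrsim1$ for a large fixed $K$. On $H_j(y)$ the density of $P^j_{y\mathbf 1}$ with respect to $\nu$ is at most $K/\ell_j(y)$. This proves the first half of (3.3).

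The second half follows from (3.2), because on $H_j(y)\cap\{x_i>s/y\}$,

$$y^2x_i(1-e^{-x_j})e^{-y|x|}\ge s\,e^{-2K}/(2K).$$

Finally, $1\le s/(1-e^{-s})\le1+s$ and (A.2) give $y\int x_je^{-y|x|}\nu(dx)=\ell_j(y)\{1+O(1/y)\}$. Summing over $j$ shows that $y\Psi'(y)\sim\ell(y)$. □

### A3. Proof of Proposition 3

We expand the moments of the posterior jumps, as Kim and Lee (2004) do for one sample. There is $\delta>0$ such that, with probability tending to one, $R(t)\in[\delta n,n]^2$ for all $t\le1$. All estimates below are uniform over $z$ in this square.

Let $x^\circ$ be $x$ with its smaller coordinate replaced by zero. By assumption, the image of $\nu$ under $x\mapsto x^\circ$ equals $c\nu_*$ on each axis, for some $c>0$. For $i,j\in\{1,2\}$ and $p\in\{0,1,2\}$, let

$$f(x)=x_i^p(1-e^{-x_j})e^{-z\cdot x}.$$

On the segment from $x^\circ$ to $x$, the partial derivatives of $f$ are bounded by a constant times

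$$\{(x^\vee)^p+n(x^\vee)^{p+1}\}e^{-\delta nx^\vee}\lesssim n^{-p}e^{-\delta nx^\vee/2}.$$

Thus (3.5) gives $\int|f(x)-f(x^\circ)|\,\nu(dx)\lesssim n^{-p-1}\eta(n)$. The integral of $f(x^\circ)$ is zero if $i\ne j$ and $p\ge1$. Otherwise it is

$$c\int_0^\infty s^{p-1}(1-e^{-s})e^{-(z_j+1)s}\,ds=c\,p!\,z_j^{-p-1}+O(n^{-p-2}).$$

Taking ratios and using $\eta(n)\gtrsim1/n$, we find

$$\int x_i\,P_z^j(dx)=\frac{\mathbb 1\{i=j\}}{z_j+1}+O\Big(\frac{\eta(n)}n\Big),\qquad\int x_i^2\,P_z^j(dx)=O(n^{-2}).$$

Also, $\mathrm E[\mu_i^*(0,1]\mid\boldsymbol D]\le\gamma(1)\int x^\vee e^{-\delta nx^\vee}\nu(dx)=O(1/n)$.

The estimator $\hat\Lambda_i$ jumps by $1/(R_i(T)+1)$ at each exact observation $T$ of group $i$. Summing over at most $2n$ exact observations proves the first assertion.

The posterior jumps in $[0,1]$ are independent, with total variance $O(1/n)$. Kolmogorov's inequality bounds their centred partial sums by $O_P(n^{-1/2})$, and Markov's inequality bounds $\mu_i^*(0,1]$ by $O_P(1/n)$. Finally, $\sup_{t\le1}|\hat\Lambda_i(t)-\Lambda_i(t)|=O_P(n^{-1/2})$ under a regular true distribution (Andersen, Borgan, Gill and Keiding, 1993, Theorem IV.1.2). The second assertion follows. □

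### A4. Proof of Theorem 1

*Part (i).* Here (3.4) applies. Fix $0<b<a$ and let $F=\{x^\wedge>(x^\vee)^{1+b}\}$. The part of $F$ on which $e^{-k-1}<x_j=x^\vee\le e^{-k}$ is contained in

$$H_j(e^k)\cap\{x_i>se^{-k}\},\qquad s=e^{-1-b-kb}.$$

By (3.3), its mass is $O(e^{-k(a-b)})$ for large $k$. Since $\nu$ is finite away from the origin,

$$\nu(F)<\infty. \tag{A.4}$$

Let $A(u)=\nu(x^\wedge>e^{-u})$ and $B(u)=\nu(x^\vee>e^{-u})$. Comparing integrands gives

$$\kappa(n)\le A(u)+ne^{-u}\Psi(n),\qquad(1-e^{-u})B(u)\le\Psi(ue^u). \tag{A.5}$$

In particular, $\limsup B(u)/u\le c$. By (A.4), $A(u)\le B(u/(1+b))+O(1)$. Take $u=(1+\delta)\log n$ in (A.5) and divide by $\Psi(n)\sim c\log n$ to obtain

$$\limsup\rho_n\le\frac{1+\delta}{1+b}.$$

Letting $\delta\downarrow0$ and $b\uparrow a$ proves the first claim.

Now let $\nu_d$ be a permutation invariant extension of $\nu$. We may assume that $\rho=\liminf\rho_n>0$. Taking $n=\lfloor e^{(1-\delta)u}\rfloor$ in (A.5) and letting $\delta\downarrow0$ gives $\liminf A(u)/u\ge\rho c$.

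Order the coordinates as $x_{(0)}\ge\dots\ge x_{(d-1)}$ and put $M_k(u)=\nu_d(x_{(k)}>e^{-u})$. Counting the pairs in which both coordinates, or at least one, exceed $e^{-u}$ gives

$$\binom d2A(u)=\sum_kkM_k(u),\qquad\binom d2B(u)=\sum_k(d-1-k)M_k(u). \tag{A.6}$$

Apply (A.4) to every pair of coordinates. Outside a set of finite $\nu_d$-measure, $x_{(k+1)}\le x_{(k)}^{1+b}$ for all $k$. Hence

$$M_{k+1}(u)\le M_k(u/(1+b))+O(1). \tag{A.7}$$

By (A.6), $M_k(u)\le M_0(u)\lesssim u$ for $u\ge1$. There is therefore a sequence $L\to\infty$ along which all the limits

$$\bar M_k=\lim\frac1{\log L}\int_1^LM_k(u)\,\frac{du}{u^2}$$

exist. A change of variables in (A.7) gives $\bar M_{k+1}\le\bar M_k/(1+b)$ for every $b<a$. Thus $\bar M_k/q^k$ is nonincreasing in $k$.

By (A.6), $\sum k\bar M_k\ge\binom d2\rho c$ and $\sum(d-1-k)\bar M_k\le\binom d2c$. It follows that $\bar M_0>0$ and

$$\rho\le\frac{\bar k}{d-1-\bar k},\qquad\text{where }\bar k=\frac{\sum k\bar M_k}{\sum\bar M_k}.$$

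Under weights proportional to $q^k$, the increasing sequence $k$ and the nonincreasing sequence $\bar M_k/q^k$ have nonpositive covariance. So $\bar k\le\sum kq^k/\sum q^k$, which gives $\rho\le r_d(a)$.

*Part (ii).* Give $w\in(0,\infty)$ the measure $h\,dw$, where $h=d/\sum_{k=0}^{d-1}q^k$, and map $w$ to a uniformly random permutation of

$$(w,\ w/q,\ \dots,\ w/q^{d-1}).$$

The entry $w/q^k$ has measure $hq^k\,du$, so every margin is Lebesgue measure.

We smooth this measure with the checkerboard device used for ordinary copulas (Li, Mikusiński, Sherwood and Taylor, 1997). Partition $(0,\infty)$ into cells $[s,s')$ with $s'-s\le1$ and $s'\le(1+a)s$. Redraw each coordinate independently and uniformly within its cell. This operation preserves Lebesgue measure. It also preserves the order of the coordinates, since they lie in different cells.

The result is absolutely continuous and permutation invariant, with Lebesgue margins. Let $\Gamma$ be its bivariate margin. With gamma margins, (2.1) gives a $d$-extendible $\nu$ that has a density. Counting pairs shows that the images of $\nu$ under $x^\vee$ and $x^\wedge$ are $c_0\nu_*$ and $c_1\nu_*$, where

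$$c_0=h\binom d2^{-1}\sum_k(d-1-k)q^k,\qquad c_1=h\binom d2^{-1}\sum_kkq^k .$$

By Example 1, $\rho_n\to r_d(a)$.

We have $u^\vee\ge(1+a)u^\wedge-3$ for $\Gamma$-almost every $u$. Since $U(s)=\log(1/s)+O(1)$ on $(0,1]$, this gives $x^\wedge\lesssim(x^\vee)^{1+a}$ when $x^\vee\le1$. The same bound is trivial when $x^\vee>1$. Therefore

$$\int x^\wedge e^{-yx^\vee}\nu(dx)\lesssim\int_0^\infty s^ae^{-ys}\,ds\lesssim y^{-1-a},$$

and Proposition 3 applies with $\eta(y)=y^{-a}$. □

### A5. Proof of Theorem 2

The density of the Clayton measure $\Gamma$ is

$$\varphi(u,v)=(1+\theta)\,u^\theta v^{-1-\theta}\{1+(u/v)^\theta\}^{-2-1/\theta}. \tag{A.8}$$

*Part (i).* Put $V=\max(U_1,U_2)$ and $E_k=\varepsilon_1+\dots+\varepsilon_k$. We bound $V(e^{-k})$ from above and from below.

For large $y$ let $\alpha_i=U_i(K/y)$ and $\beta_i=U_i(1/(Ky))$. Label the groups, for this $y$, so that $\beta_1\le\beta_2$. By (2.1), and (3.3) with $j=1$ and $s=1/K$,

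$$\Gamma([\alpha_1,\beta_1)\times[\alpha_2,\beta_2))\lesssim\varepsilon(y)\,\Gamma([\alpha_1,\beta_1)\times[\alpha_2,\infty)),$$

and the mass on the right is positive and finite. Hence, for some $0<u<\beta_1$, the corresponding inequality holds between the integrals of $\varphi(u,\cdot)$. As $\varepsilon(y)\to0$, it can be rearranged to

$$\int_{\alpha_2}^{\beta_2}\varphi(u,v)\,dv\lesssim\varepsilon(y)\int_{\beta_2}^\infty\varphi(u,v)\,dv .$$

For $v\ge\beta_2/2$ we have $u/v\le2$, so (A.8) gives $\varphi(u,v)\asymp u^\theta v^{-1-\theta}$, with constants depending only on $\theta$. Consequently

$$\min\{1-\alpha_2/\beta_2,\ 1/2\}\lesssim\varepsilon(y).$$

For large $y$ it follows that

$$V(1/(Ky))=\beta_2\le\{1+O(\varepsilon(y))\}\,\alpha_2\le\{1+O(\varepsilon(y))\}\,V(K/y).$$

This conclusion does not depend on the labelling. Since $K\ge e$, it implies $V(e^{-k-1})\le\{1+O(\varepsilon_k)\}V(e^{-k})$. By iteration, for some constant $c'>0$,

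$$V(e^{-k})\lesssim e^{c'E_k}.$$

In the other direction, (3.3) and (3.1) give, for large $m$ and some $c''>0$,

$$\nu(e^{-m}/K<x_1\le Ke^{-m})\gtrsim\ell_1(e^m)\gtrsim e^{-c''E_m}.$$

These intervals have bounded overlap, and they lie in $(e^{-k},\infty)$ when $m\le k-\log K$. Summing over such $m$ gives $V(e^{-k})\gtrsim k\,e^{-c''E_k}$.

The two bounds imply $k\lesssim e^{(c'+c'')E_k}$, which is the assertion. If $\varepsilon(n)=o(1/\log n)$, we would instead have $E_k=o(\log k)$.

*Part (ii).* The images of $\nu$ under $x^\vee$ and $x^\wedge$ are $(2-2^{-1/\theta})\nu_*$ and $2^{-1/\theta}\nu_*$. Example 1 gives the limit of $\rho_n$.

To check (3.5), write $u=U(s)$. We have $\int_0^\infty\varphi(u,v)\,dv=1$, and $\varphi(u,v)\le(1+\theta)/u$ for $v\ge u$. Also $\int_u^\infty U^{-1}(v)\,dv=\int_0^sr\,\nu_*(dr)\le s$. Hence

$$\int_u^\infty U^{-1}(v)\varphi(u,v)\,dv\lesssim s\min\{1,1/U(s)\}.$$

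It follows that

$$\int x^\wedge e^{-yx^\vee}\nu(dx)\lesssim\int_0^\infty e^{-ys}\min\{1,1/U(s)\}\,ds\lesssim\frac1{y\log y},$$

where the last integral is split at $s=y^{-1/2}$. Proposition 3 completes the proof. □

### A6. Proof of Theorem 3

*The bounds.* We adapt the classical argument that an infinite exchangeable sequence has nonnegative correlations; see Aldous (1985). If $|f(s)|\lesssim\min(1,s)$, then

$$0\le\int\Big(\sum_{i=1}^df(x_i)\Big)^2\nu_d(dx)=d\int f(x_1)^2\,\nu(dx)+d(d-1)\int f(x_1)f(x_2)\,\nu(dx).$$

Letting $d\to\infty$ shows that the symmetric bilinear form $\int f(x_1)g(x_2)\,\nu(dx)$ is positive semidefinite on such functions. Denote its seminorm by $\|\cdot\|_\nu$. With $f_y(s)=1-e^{-ys}$, we have $\kappa(y)=\|f_y\|_\nu^2$.

For $y\ge1$,

$$0\le f_{ey}(s)-f_y(s)\le2y\,e^{-ys}(1-e^{-s})\le2ys\,e^{-ys}.$$

So (3.2) gives $\|f_{ey}-f_y\|_\nu^2\lesssim\varepsilon(y)\ell(y)$ for large $y$. By the triangle inequality,

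$$\sqrt{\kappa(e^k)}\lesssim1+\sum_{m=1}^k\sqrt{\varepsilon_m\,\ell(e^m)}. \tag{A.9}$$

Since $\kappa$ is nondecreasing and $\Psi(ey)\le e\Psi(y)$, it is enough to bound $\kappa/\Psi$ at the points $e^k$.

In case (i), $\varepsilon_m=o(1/m)$. Then (3.1) shows that $L(u)=\ell(e^u)$ is slowly varying. Karamata's theorem states that $\int_1^ku^pL(u)\,du\sim k^{p+1}L(k)/(p+1)$ for $p>-1$ and any locally bounded slowly varying $L$, and likewise for sums (Bingham, Goldie and Teugels, 1987). Applied to $L$ and to $\sqrt L$, it gives

$$\Psi(e^k)\sim kL(k),\qquad\sum_{m\le k}\sqrt{L(m)/m}\sim2\sqrt{kL(k)}\to\infty .$$

Thus (A.9) yields $\kappa(e^k)=o(\Psi(e^k))$.

In cases (ii) and (iii), (3.4) holds. In case (ii), (A.9) gives $\kappa(e^k)\lesssim k^{2-b}$, while $\Psi(e^k)\sim ck$. In case (iii), $\kappa$ is bounded, and $\nu(x^\wedge>0)=\lim_{y\to\infty}\kappa(y)$ by monotone convergence.

*Sharpness.* The prior of Theorem 2(ii) is extendible, through the $d$-variate Clayton Lévy copula $(\sum_iu_i^{-\theta})^{-1/\theta}$. It provides the first example.

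For the other two, let $g(s)=c\sqrt{\varepsilon(1/s)}$, which is nondecreasing in $s$. Choose disjoint intervals $I_m\subset(0,1]$, each bounded away from zero. Let $\sigma_m$ be the restriction of $g\,d\nu_*$ to $I_m$, and let $w_m$ be its mass. Suppose for the moment that

$$w_m\,g\le1\quad\text{on }I_m,\text{ for every }m. \tag{A.10}$$

Then $\nu'=\sum_m\sigma_m\otimes\sigma_m$ has margins bounded by $\nu_*$. In particular, $\pi=\nu'(x_1\in\cdot\,,\ x_1>x_2)\le\nu_*$. Define $\nu$ by adding $\nu_*-\pi$ to $\nu'$ on each axis.

This $\nu$ is extendible: take $\sum_mw_m^{2-d}\sigma_m^{\otimes d}$ and add $\nu_*-\pi$ on each of the $d$ axes. It is symmetric, has no mass on the diagonal, and its image under $x^\vee$ is $2\nu_*$. The density of $\nu'$ is at most $c^2\varepsilon(1/x^\vee)/(x_1x_2)$, and the definition of a rate gives $\varepsilon(1/s)\le\varepsilon(y)(1+ys)^{1/2}$. Therefore

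$$\int x^\wedge e^{-yx^\vee}\nu(dx)\le2c^2\int_0^\infty\varepsilon(1/s)e^{-ys}\,ds\lesssim\varepsilon(y)/y .$$

By Proposition 3, the posterior contracts at rate $\varepsilon$. It remains to choose $c$ and the intervals.

If $\sum\sqrt{\varepsilon_k}=\infty$, then $\int_0^1g\,d\nu_*=\infty$. Choose $c$ so that $g\le1$ on $(0,1]$, and choose consecutive intervals with $w_m=1$. Then (A.10) holds, and $\nu(x^\wedge>0)=\sum w_m^2=\infty$.

If $\varepsilon(y)=(\log y)^{-b}$ with $1<b<2$, take $I_m=(e^{-2^{m+1}},e^{-2^m}]$. Then $g\asymp c\,2^{-mb/2}$ on $I_m$ and $w_m\asymp c\,2^{m(1-b/2)}$, so (A.10) holds for small $c$. For the largest $m$ with $2^{m+1}\le\log n$,

$$\kappa(n)\ge(1-e^{-1})^2w_m^2\gtrsim(\log n)^{2-b}.$$

Since $\Psi(n)\asymp\log n$, we obtain $\rho_n\gtrsim(\log n)^{1-b}$. Part (ii) supplies the reverse inequality. □
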